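# THE COST OF EVALUATING AND LEARNING POLICIES UNDER CHANGING CENSORED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that sees which outcomes were checked can change both its rewards and what it hides. We study the evaluation of a whole class of policies, and learning within that class, under such feedback. The action set and policy class are finite, rewards lie in $[0,1]$, and the behavior policy and upper bounds on missingness are known. For every class and every choice of fixed positive audit probabilities, we determine the smallest worst-case simultaneous evaluation error and the smallest worst-case average regret, up to universal constants. The two have the same order, which is a minimum of shrinkage bias plus Gaussian width. The lower bound constructs a system that creates an improvement of this size while its observed rewards are distributed exactly as fair coins. Optimizing the audit probabilities separates the error into an interaction term and an audit term. With $N$ expected audits, each decided when its outcome arrives, adaptive auditing gains at most a factor of order $\sqrt{\log(2+N)}$. For regret against a fixed comparator, this factor is attained.

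## 1 INTRODUCTION

Suppose a system secretly favors one of two actions, chosen at random. Missing answers are correct with probability $3/4$ under the favored action and $1/4$ under the other. An audit of the first action finds a success. The system now lowers that action's success rate to $5/8$ if it is favored and to $1/8$ otherwise, and gives the second action the complementary rate. The favored action is still better. Yet the next audit succeeds with probability $\frac34\cdot\frac58+\frac14\cdot\frac18=\frac12$. Continuing in this way, the system produces an audit record of fair coins. We ask how large a difference between policies can be concealed behind such a record.

Earlier work answers narrower questions. For one target and stable rewards, shrinkage is minimax up to constants (Donoho, 1994; Ma et al., 2022). Anonymous (2026), our starting point, proves this for a policy update under separate interaction and audit budgets, and names changing feedback as a direction for extension. For many targets, chaining gives upper bounds (Bartl & Mendelson, 2025). For changing rewards, regret bounds are expressed through class size or coverage (Cesa-Bianchi et al., 2005; Gabbianelli et al., 2023).

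These results leave open what a particular policy class costs, and whether checking policies must cost more than learning among them. In one experiment of Anonymous (2026), checking updates uses about 166 times as many audits as learning without checks. Under changing feedback and fixed audit probabilities, we show that the two tasks have the same worst-case accuracy up to constants.

- **What a policy class costs.** For fixed audit probabilities, one modulus determines both simultaneous evaluation error and regret. The constants do not depend on the class, the number of actions, the overlap or the sample size (Section 3).
- **What can be concealed.** A reacting system can create an improvement proportional to this modulus without changing the distribution of the evaluator's observations (Section 4).
- **How the budgets combine.** The best fixed audit probabilities give one term for each budget. Adaptive auditing can reduce only the audit term, by at most a factor of order $\sqrt{\log(2+N)}$ (Section 5).

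## 2 What can change between audits?

### 2.1 Actions, observations, and audits

There are $K$ actions and a finite class $\Pi$ of at least two distributions over them, including the current policy $\pi^\circ$. The evaluator knows a behavior policy $\rho$ with $\rho_a>0$ and bounds $p_a\in(0,1]$. Each of $T$ rounds proceeds as follows.

1. For each action, the system chooses a joint law for a reward $R\in[0,1]$ and a visibility indicator $G$, with $\mathbb P(G=0\mid a)\le p_a$. It may use private randomness and all earlier rounds, including their audits. Write $\mu_t(a)$ for the mean reward.
2. Simultaneously, the evaluator uses its past observations to choose audit probabilities $q_t(a)$ and a policy $\pi_t\in\Pi$. It may randomize.
3. An action $A_t\sim\rho$ and its outcome are drawn, and the evaluator sees $(A_t,G_t,G_tR_t)$. If $G_t=0$, a fresh coin reveals $R_t$ with probability $q_t(A_t)$, at the cost of one audit.

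Taking $p_a=1$ leaves censoring unrestricted. A *fixed plan* uses the same $q\in(0,1]^K$ in every round. Its allocation $n_a=T\rho_ap_aq_a$ is the largest possible expected number of audits of action $a$.

### 2.2 Evaluation and learning

The average improvement of $\pi$ is $D(\pi)=\frac1T\sum_t\langle\pi-\pi^\circ,\mu_t\rangle$. After the last round, the evaluator reports estimates $\widehat D(\pi)$. Its error and average regret are

$$\mathrm{Err}=\mathbb E\max_{\pi\in\Pi}|\widehat D(\pi)-D(\pi)|,\qquad \mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\,\frac1T\sum_t\langle\pi-\pi_t,\mu_t\rangle. \tag{1}$$

Simultaneous accuracy covers every update within $\Pi$, however it was selected.

For a fixed plan, let $\mathrm{Err}^*$ and $\mathrm{Reg}^*$ be the infima over evaluators of the suprema over systems. Let $r^*_\delta$ be the infimum of radii $r$ for which some evaluator has $\max_\pi|\widehat D(\pi)-D(\pi)|\le r$ with probability at least $1-\delta$ under every system. The symbols $\lesssim$ and $\asymp$ hide universal constants, also written $c$ and $C$.

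## 3 How accurately can a policy class be evaluated?

### 3.1 Shrinking all updates together

Let $W$ be a finite set of coefficient vectors containing zero, and let $n$ be a positive allocation. Put $\|x\|_*^2=\sum_ax_a^2/n_a$, and let $\gamma$ have independent coordinates $\gamma_a\sim N(0,1/n_a)$. Replace each $w$ by a retained vector $v_w$, and define

$$\mathcal M(W,n)=\inf_{(v_w)}\Big\{\max_{w\in W}\|w-v_w\|_1+\mathbb E\max_{w\in W}\langle v_w,\gamma\rangle\Big\}, \tag{2}$$

$$\mathcal B_z(W,n)=\max_{w\in W}\min_v\big\{\|w-v\|_1+z\|v\|_*\big\}. \tag{3}$$

The first term in (2) is the largest bias. The second is the Gaussian width of the retained vectors. Up to normalization, (3) is the single-update modulus of Anonymous (2026), evaluated at the hardest update.

A union bound would use (3) with $z=\sqrt{\log|W|}$, which can be much too large. For example, take $W=\{0,1\}\times\{0,1/K\}^{K-1}$ and $n_a=K$. The union bound is of order one, whereas $\mathcal M\le2/\sqrt K$.

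### 3.2 Evaluation and learning have the same cost

Two coefficient sets matter, one for visible rewards and one for missing rewards:

$$\mathcal D=\{\pi-\pi^\circ:\pi\in\Pi\},\qquad \mathcal W=\{(p_ad_a)_a:d\in\mathcal D\}.$$

**Theorem 1 (Smallest worst-case error and regret).** *In the model of Section 2, every fixed plan satisfies*

$$\mathrm{Err}^*\asymp\mathrm{Reg}^*\asymp\mathcal M(\mathcal D,T\rho)+\mathcal M(\mathcal W,n). \tag{4}$$

*This remains true if the maximum defining regret is moved inside the expectation. There is also a universal $\delta_0>0$ such that, for $\delta\le\delta_0$ and $z=\sqrt{\log(1/\delta)}$,*

$$r^*_\delta\asymp\mathcal M(\mathcal D,T\rho)+\mathcal M(\mathcal W,n)+\mathcal B_z(\mathcal D,T\rho)+\mathcal B_z(\mathcal W,n). \tag{5}$$

The allocations may be far below one, so most actions may never be observed. The upper construction is an inverse-probability estimate with retained coefficients $v_w$, and it needs no preliminary sample. The coefficients come from the following finite convex program. For integers $j$ and distributions $\lambda$ on $W$, put

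$$\varphi_j(x)=\sum_a\min\{n_a,4^jx_a^2/n_a\},\qquad \ell_j(w,\lambda)=-\log\sum_{u\in W}\lambda(u)e^{-\varphi_j(w-u)},$$

$$\Gamma=\min_\lambda\max_{w\in W}\sum_{j\in\mathbb Z}2^{-j}\ell_j(w,\lambda). \tag{6}$$

**Proposition 2 (A convex form of the modulus).** *For every finite $W\ni0$ and positive $n$, we have $\mathcal M(W,n)\asymp\Gamma$.*

## 4 How much improvement can be concealed?

Both terms of (4) reduce to one *sampling game*. In round $t$, the system chooses $\theta_t\in[-1,1]^K$. Coordinate $X_t=a$ is then selected with probability $n_a/T$, and no coordinate is selected with the remaining probability. A selected coordinate returns a sign $\sigma_t$ with mean $\theta_t(X_t)$. Let $H_t=(X_s,\sigma_s)_{s\le t}$ and $\bar\theta=\frac1T\sum_t\theta_t$.

Consider a system that draws private randomness $Z$, including a target $w\in W$, before the game. It chooses $\theta_t$ as a function of $(Z,H_{t-1})$. Call it *concealed* if $\mathbb E[\theta_t\mid H_{t-1}]=0$ for every $t$. Its record then has the same law as under the *fair system* $\theta_t\equiv0$. Its *gain* is $\mathbb E\langle w,\bar\theta\rangle$.

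**Theorem 3 (Concealed improvement).** *For every finite $W\ni0$ and positive $n$ with $\sum_an_a\le T$, some concealed system has gain at least $c\,\mathcal M(W,n)$.*

Favoring $w$ reveals information about it, and only the unrevealed part can support further concealed gains. To avoid logarithmic losses, the system must limit this disclosure at all resolutions together. We measure the remaining uncertainty by a weighted sum $\Psi$ of mutual informations. For every posterior, a separate concave problem in each coordinate supplies bounded, centered means with gain at least $c\Psi$. One observation reduces $\Psi$ in expectation by at most $1/T$ times that gain. Thus either the uncertainty stays large and keeps producing gain, or its decrease shows that the gain has already been obtained. Appendices A.4 and A.5 give the details.

## 5 Using both budgets

Now allow at most $N>0$ expected audits under every system. Define an interaction term and an audit term:

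$$\mathcal I(T)=\mathcal M(\mathcal D,T\rho),\qquad \mathcal A(N)=\inf_{n>0,\ \sum_an_a=N}\mathcal M(\mathcal W,n).$$

The second definition contains no availability caps.

**Theorem 4 (Separate budgets and the value of adaptive auditing).** *In the model of Section 2:*

*(a) The best fixed plans within budget have worst-case error and regret of order $\mathcal I(T)+\mathcal A(N)$.*

*(b) Every evaluator within budget, including one with adaptive audit probabilities, has worst-case error and regret at least*

$$c\,\Big(\mathcal I(T)+\frac{\mathcal A(N)}{\sqrt{\log(2+N)}}\Big).$$

*(c) For regret as defined in (1), the logarithmic factor is necessary. Let $\Pi$ consist of $K\ge4$ deterministic actions, with uniform $\rho$, $p_a=1$, $N=K^2$ and $T\ge K^3$. Then $\mathcal A(N)\gtrsim\sqrt{(\log K)/K}$, while an adaptive evaluator has regret $O(1/\sqrt K)$.*

Part (a) is attained by solving the uncapped allocation problem and clipping the audit probabilities at one.

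## 6 Related work

**Evaluating one policy or many.** Ma et al. (2022) and Anonymous (2026) give constant-factor results for one target under stable feedback. Dann et al. (2023) share data across policies. Juditsky & Nemirovski (2020) combine linear-functional estimates into nearly optimal estimates for structured signal sets. Bartl & Mendelson (2025) attain Gaussian-width error by chaining robust mean estimates under a norm-equivalence assumption. Our upper bound is in the same spirit. The main new result is the matching lower bound for every class under changing feedback.

**Learning from few rewards.** Cesa-Bianchi et al. (2005) determine label-efficient regret in terms of the number of experts. Gabbianelli et al. (2023) study changing rewards observed through a behavior policy, and prove coverage-dependent upper bounds. Rakhlin et al. (2011) relate learning with random inputs and adversarial labels to Rademacher complexity. Their payoffs are measured on the sampled inputs, whereas ours include unsampled actions. Our learner uses the relaxation method of Rakhlin et al. (2012).

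**Where the tools come from.** The decomposition (2) has the form of the Bernoulli theorem (Bednorz & Latała, 2014). Truncated distances and the stopping argument in Appendix A.2 come from Talagrand (2021), and are combined with chaining through relative entropy (Audibert & Bousquet, 2007). Proposition 2 is a variant of these decomposition results. Information-based proofs in this area are due to Zadik (2026) and Liu & Zadik (2026), and Lemma 7 adapts Zadik's Gaussian estimation argument. Lemma 6 is an inequality of Haussler & Opper (1997), applied to random Fourier features (Rahimi & Recht, 2007). Trading gain against disclosure is the theme of repeated games with incomplete information (Aumann & Maschler, 1995).

## 7 Conclusion

Under changing feedback and fixed audit probabilities, joint shrinkage is optimal up to universal constants for every finite policy class. The same modulus governs learning, so evidence sufficient to compete with a class also suffices to evaluate all its members to comparable accuracy.

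The upper bounds also hold for stable feedback. The lower bounds use a system that sees earlier audits, and we do not claim them for stable systems or for secret or delayed audits. We make no claim of computational efficiency. Whether the logarithm in Theorem 4(b) can be removed for evaluation error remains open.

## A FULL PROOFS OF THE MAIN RESULTS

The case $W=\{0\}$ is trivial, so assume $|W|\ge2$, which gives $\Gamma>0$. We use the coordinatewise inequalities

$$\varphi_j(x+y)\le2\varphi_j(x)+2\varphi_j(y),\quad \varphi_j\le4\varphi_{j-1},\quad \varphi_j(x)\le4^j\|x\|_*^2,\quad \sum_j2^{-j}\varphi_j(x)\le4\|x\|_1. \tag{7}$$

The last follows by splitting each coordinate's sum at $2^j|x_a|=n_a$. Since $0\le\ell_j(w,\lambda)\le\sum_u\varphi_j(w-u)$, the series in (6) converges uniformly in $\lambda$. We also use the entropy inequality

$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f. \tag{8}$$

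### A.1 Reduction to the sampling game

**Upper bounds.** Allow $\sigma_t$ to have any law on $[-1,1]$ chosen by the system for each coordinate. Put $\xi_t=\sigma_te_{X_t}/n_{X_t}$, with $\xi_t=0$ if nothing is selected. Its conditional mean is $\theta_t/T$. Our procedures use only these vectors.

To produce them in the original model, use coordinates $(a,1)$ and $(a,0)$ with allocations $T\rho_a/2$ and $n_a/2$. These sum to at most $T$. Discard each round with probability $1/2$. Otherwise place a visible reward in coordinate $(A_t,1)$, or an audited reward in $(A_t,0)$, and divide by that coordinate's allocation.

At most one coordinate is nonzero, each with probability at most its allocation divided by $T$. Hence the vector has the required law, with $\sigma_t=0$ absorbing unused probability. The means are

$$\theta_t(a,1)=\mathbb E[GR\mid a],\qquad \theta_t(a,0)=\mathbb E[(1-G)R\mid a]/p_a.$$

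Thus $w=(d,(p_ad_a)_a)$ satisfies $\langle w,\theta_t\rangle=\langle d,\mu_t\rangle$. Concatenating retained vectors bounds each modulus of this game by $\sqrt2$ times the sum of the corresponding moduli of $(\mathcal D,T\rho)$ and $(\mathcal W,n)$.

**Lower bounds.** We use two kinds of system.

- Reveal every reward, and set it to $(1+\sigma)/2$. This gives the game $(\mathcal D,T\rho)$.
- Hide the reward with probability exactly $p_a$. Set visible rewards to $1/2$ and missing rewards to $(1+\sigma)/2$, and let $X_t$ be the audited action. Under a fixed plan, this gives the game $(\mathcal W,n)$.

In both cases $D(\pi)=\langle w,\bar\theta\rangle/2$ for the corresponding $w$, because policy differences sum to zero.

Let $\Omega$ collect the actions, visibility indicators, uniform variables generating the audit coins, and evaluator's randomness. The joint law of $(\Omega,Z,H_t)$ is a product of two factors. One is the law of $\Omega$, restricted to values that produce the recorded selections. The other is the law of $Z$ times the probabilities of the recorded signs. Hence $\Omega$ and $Z$ are independent given $H_t$, and the conditional law of $\Omega$ does not depend on the means. Even an adaptive evaluator therefore selects $X_t$ from a kernel $\nu_t(\cdot\mid H_{t-1})$, conditionally independently of $Z$.

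Suppose a concealed system has gain $V$. Everything the evaluator sees has the same law as under the fair system, where $D=0$. By the triangle inequality, its errors under these two systems sum to at least $V/2$. Conditional independence also gives $\mathbb E\langle\pi_t-\pi^\circ,\mu_t\rangle=0$. Conditioning the system on a suitable value of its target gives a fixed comparator. Therefore

$$\sup\mathrm{Err}\ge V/4,\qquad \sup\mathrm{Reg}\ge V/2. \tag{9}$$

### A.2 Constructing the retained coefficients

Call a random vector $\zeta$ *regular* if $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\|x\|_*^2}$ whenever $|x_a|\le n_a$ for all $a$. The Gaussian vector $\gamma$ is regular.

**Lemma 5.** *Fix an integer $j_0$ and put $b=\max_w\sum_{j\le j_0}2^{-j}\varphi_j(w)$. There are vectors with $\|w-v_w\|_1\lesssim\Gamma+b$ such that every regular $\zeta$ satisfies $\mathbb E\max_w|\langle v_w,\zeta\rangle|\lesssim\Gamma+b$. With probability at least $1-\delta$, this maximum is $O(\Gamma+b+2^{-j_0}\log(2/\delta))$.*

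*Proof.* Let $\lambda$ attain (6), and choose $j_1>j_0$ with $2^{-j_1}\sum_an_a\le\Gamma$. Fix $w$. Put $u_j=0$ for $j\le j_0$. For $j_0<j\le j_1$, draw $u_j$ independently from $Q_j(u)\propto\lambda(u)e^{-\varphi_j(w-u)}$. Then

$$\mathbb E\varphi_j(w-u_j)+\mathrm{KL}(Q_j\|\lambda)=\ell_j(w,\lambda).$$

The sum $S=\sum_{j\le j_1}2^{-j}\varphi_j(w-u_j)$ has expectation at most $\Gamma+b$. By (7),

$$\sum_{j_0<j\le j_1}2^{-j}\varphi_j(u_j-u_{j-1})\le6S. \tag{10}$$

Let $\tau_a$ be the first $j\le j_1$ with $|u_{j,a}-u_{j-1,a}|>n_a2^{-j}$, or $j_1+1$ if there is none. Define

$$\Delta_{j,a}=(u_{j,a}-u_{j-1,a})\mathbf 1\{j<\tau_a\},\qquad y=\sum_{j_0<j\le j_1}\Delta_j,\qquad v_w=\mathbb Ey.$$

*Bias.* Put $x=|w_a-y_a|/n_a$. Suppose first that $x\le4\cdot2^{-\tau_a}$. If $\tau_a\le j_1$, then $n_ax$ is at most four times the $(\tau_a,a)$ term of (10). Otherwise $n_ax\le2n_a2^{-j_1}$.

In the remaining case, choose $i<\tau_a$ with $2\cdot2^{-i}<x\le4\cdot2^{-i}$. Summing increments gives $|u_{i,a}-y_a|\le n_a2^{-i}$, so $|w_a-u_{i,a}|\ge n_a2^{-i}$. Thus $n_ax$ is at most four times the $(i,a)$ term of $S$. Altogether, $\|w-y\|_1\le28S+2\Gamma$.

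*Noise.* The increment $\Delta_j$ is the same function of $(u_{j_0+1},\dots,u_j)$ for every $w$. Averaging these arguments independently under $\lambda$, put

$$L_j=\log\mathbb E_\lambda\exp\big(2^j\langle\Delta_j,\zeta\rangle-4^j\|\Delta_j\|_*^2\big).$$

Since $2^j|\Delta_{j,a}|\le n_a$, regularity gives $\mathbb Ee^{L_j}\le1$. Also $4^j\|\Delta_j\|_*^2\le\varphi_j(u_j-u_{j-1})$. By (8),

$$2^j\langle\mathbb E\Delta_j,\zeta\rangle\le\mathbb E\varphi_j(u_j-u_{j-1})+\sum_{j_0<i\le j}\mathrm{KL}(Q_i\|\lambda)+L_j.$$

Dividing by $2^j$ and summing yields

$$\max_w\langle v_w,\zeta\rangle\le8(\Gamma+b)+\sum_{j_0<j\le j_1}2^{-j}L_j.$$

The last sum has nonpositive expectation. For $s>0$, Markov's inequality gives $L_j\le s+j-j_0$ for all $j$ with probability at least $1-e^{-s}$. On that event, the sum is at most $2^{-j_0}(s+2)$. Apply both bounds to $\zeta$ and $-\zeta$, and replace $v_w$ by $v_w-v_0$ to obtain absolute values. ∎

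Since $b\to0$ as $j_0\to-\infty$, we may take $b\le\Gamma$ in expectation bounds. The choice $\zeta=\gamma$ proves

$$\mathcal M(W,n)\lesssim\Gamma. \tag{11}$$

### A.3 Upper bounds for evaluation and regret

**Evaluation.** Estimate $\langle w,\bar\theta\rangle$ by $\langle v_w,\sum_t\xi_t\rangle$. The error is at most $\|w-v_w\|_1+|\langle v_w,\zeta\rangle|$, where $\zeta=\sum_t\xi_t-\bar\theta$.

If $|x_a|\le n_a$, then $y=\langle x,\xi_t\rangle$ has $|y|\le1$ and conditional second moment at most $\|x\|_*^2/T$. Applying $e^y\le1+y+y^2$ in successive rounds shows that $\zeta$ is regular. Lemma 5 gives expected simultaneous error $O(\Gamma)$.

For $\delta\le1/2$, put $z^2=\log(1/\delta)$ and choose $z^2/(2\mathcal B_z)<2^{j_0}\le z^2/\mathcal B_z$. If $v$ attains the minimum in (3) for $w$, then (7) gives

$$\sum_{j\le j_0}2^{-j}\varphi_j(w)\le8\|w-v\|_1+4\cdot2^{j_0}\|v\|_*^2\le12\mathcal B_z.$$

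The simultaneous error is therefore $O(\Gamma+\mathcal B_z)$ with probability at least $1-\delta$.

**Regret.** Let $\xi^\circ_i$ be independent observations from the fair system, and define the convex function

$$\Phi_t(s)=\mathbb E\max_w\Big\langle v_w,\ s+2\sum_{i=t+1}^T\xi^\circ_i\Big\rangle.$$

Fix an admissible law for the next observation $\xi$, and let $u$ maximize $\langle v_u,\mathbb E\xi\rangle$. With an independent copy $\xi'$ and fair sign $\epsilon$,

$$\begin{aligned}\mathbb E\Phi_t(s+\xi)-\langle v_u,\mathbb E\xi\rangle&\le\mathbb E\Phi_t(s+\xi-\mathbb E\xi)\le\mathbb E\Phi_t(s+\epsilon(\xi-\xi'))\\&\le\mathbb E\Phi_t(s+2\epsilon\xi)\le\Phi_{t-1}(s).\end{aligned}$$

The last three steps use convexity, and the final one also uses $|\sigma|\le1$.

The admissible laws form a convex set, and the left side is affine in the law. By the minimax theorem, one distribution over $u\in W$ satisfies the resulting inequality on average for every admissible law. Draw the learner's choice $w_t$ from this distribution at $s=\sum_{i<t}\xi_i$. Telescoping and Lemma 5 give

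$$\mathbb E\max_w\Big\langle v_w,\sum_t\xi_t\Big\rangle-\frac1T\sum_t\mathbb E\langle v_{w_t},\theta_t\rangle\le\Phi_0(0)\lesssim\Gamma.$$

The evaluation and bias bounds now give regret $O(\Gamma)$, even against the best policy in hindsight.

### A.4 Measuring the remaining uncertainty

For $x\in\mathbb R^K$, define an auxiliary observation $U_j$ with law $P_{j,x}$. Each coordinate receives an independent Poisson$(96n_a)$ number of independent trials. A trial reports a standard Gaussian $\omega$, a uniform phase $\vartheta\in[0,2\pi]$, and a sign with mean $\frac12\cos(2^j\omega x_a/n_a+\vartheta)$.

For inputs $x,x'$, put $y=2^j(x_a-x'_a)/n_a$. The corresponding means $m,m'$ satisfy

$$\tfrac1{12}\min(1,y^2)\le\mathbb E(m-m')^2=\tfrac14(1-e^{-y^2/2})\le\tfrac14\min(1,y^2).$$

Two signs with means in $[-1/2,1/2]$ have relative entropy at most $\frac43(m-m')^2$ and Hellinger affinity at most $1-(m-m')^2/8$. Averaging over the Poisson counts gives

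$$\mathrm{KL}(P_{j,x}\|P_{j,x'})\le32\varphi_j(x-x'),\qquad \int\sqrt{dP_{j,x}\,dP_{j,x'}}\le e^{-\varphi_j(x-x')}. \tag{12}$$

Let $w\sim\lambda$ and $U_j\mid w\sim P_{j,w}$. Define

$$\Psi(\lambda)=\sum_{j\in\mathbb Z}2^{-j}I(w;U_j),$$

which is finite by (7) and (12).

**Lemma 6.** *We have $I(w;U_j)\ge\mathbb E\ell_j(w,\lambda)$. Consequently, some prior $\lambda_0$ has $\Psi(\lambda_0)\ge\Gamma$.*

*Proof.* Let $k_w$ be the density of $P_{j,w}$, and put $\bar k=\sum_u\lambda(u)k_u$ and $h=\sum_u\lambda(u)\sqrt{k_u}$. Then

$$-I(w;U_j)=\mathbb E\log\frac{h}{\sqrt{k_w}}+\mathbb E\log\frac{\bar k}{h\sqrt{k_w}}.$$

Jensen's inequality given $w$, followed by (12), bounds the first term by $-\mathbb E\ell_j(w,\lambda)$. The second ratio has mean one, so its expected logarithm is nonpositive.

The objective in (6) is continuous and convex in $\lambda$. The minimax theorem supplies $\lambda_0$ with $\mathbb E_{w\sim\lambda_0}\sum_j2^{-j}\ell_j(w,\lambda)\ge\Gamma$ for every $\lambda$. Take $\lambda=\lambda_0$. ∎

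**Lemma 7.** *Suppose vectors $v_u$ and numbers $\psi_u$, indexed by the support of $\lambda$, satisfy $\mathbb E\max_u(\langle v_u,\gamma\rangle-\psi_u)\le0$. Then*

$$\Psi(\lambda)\lesssim\mathbb E\|w-v_w\|_1+\mathbb E\psi_w.$$

*Proof.* Take $\gamma$ independent of $w$, and let $Y_s=sv_w+(n_a\gamma_a)_a$. Put

$$h(s)=\mathbb E\max_u\Big\{\langle v_u,\gamma\rangle-\psi_u-\frac s2\|v_u-v_w\|_*^2\Big\}.$$

Then $-\mathbb E\psi_w\le h(s)\le0$. Expanding the square shows that a maximizer $\hat u$ can be chosen as a function of $Y_s$. Let $E_j=\mathbb E\|v_{\hat u}-v_w\|_*^2$ at $s=2^j$. Using this maximizer at $s/2$ gives $h(2^{j-1})-h(2^j)\ge2^jE_j/4$. Hence

$$\sum_j2^jE_j\le4\mathbb E\psi_w. \tag{13}$$

Write $I_j=I(w;Y_{2^j})$. Observing $Y_{2s}$ is equivalent to observing $Y_s$ and a copy of $Y_{\sqrt3s}$ with independent noise. Conditional information is at most the average relative entropy to any law determined by the first observation. Using the Gaussian centered at $\sqrt3s\,v_{\hat u}$ gives $I_{j+1}\le I_j+\frac32 4^jE_j$. Since $I_j\to0$ as $j\to-\infty$,

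$$\sum_j2^{-j}I_j\le\tfrac32\sum_j2^jE_j.$$

The same bound with reference law $P_{j,v_{\hat u}}$ gives

$$I(w;U_j)\le I_j+32\,\mathbb E\varphi_j(w-v_{\hat u})\le I_j+64\,\mathbb E\varphi_j(w-v_w)+64\cdot4^jE_j.$$

Sum with weights $2^{-j}$, and apply (7) and (13). ∎

Taking every $\psi_u$ equal to the Gaussian width in (2) gives

$$\Psi(\lambda)\lesssim\mathcal M(W,n)\quad\text{for every }\lambda. \tag{14}$$

Together with (11) and Lemma 6, this proves Proposition 2. Appendices A.1 and A.3 then give all the upper bounds in Theorem 1.

### A.5 Turning uncertainty into concealed gain

**Lemma 8.** *For every $\lambda$, there are functions $f_a:W\to[-1,1]$ with $\mathbb Ef_a(w)=0$ whose gains $\kappa_a=\mathbb E[w_af_a(w)]$ are nonnegative and satisfy*

$$\sum_a\kappa_a\ge c\,\Psi(\lambda). \tag{15}$$

*Suppose $X=a$ with probability $\nu_a$, independently of $w$, and the returned sign has mean $\eta_af_a(w)$, where $\eta_a\in[0,1]$. The resulting posterior $\lambda'$ satisfies*

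$$\Psi(\lambda)-\mathbb E\Psi(\lambda')\le\sum_a\frac{\nu_a\eta_a^2}{n_a}\kappa_a. \tag{16}$$

*Proof.* Work on the support of $\lambda$. For centered $f$, define

$$C_jf=\mathbb E[f(w)\mid U_j],\qquad \mathcal Q(f)=\sum_j2^{-j}\mathbb E(C_jf)^2.$$

Pinsker's inequality gives $\mathcal Q(f)\le2\|f\|_\infty^2\Psi(\lambda)<\infty$. Let $f_a$ maximize

$$\mathbb E[w_af(w)]-\frac{n_a}2\mathcal Q(f)$$

over centered functions with $|f|\le1$. Put

$$m_j=(n_aC_jf_a)_a,\qquad v_w=\sum_j2^{-j}\mathbb E[m_j\mid w].$$

This series converges by Cauchy–Schwarz, because $\lambda(u)\mathbb E[C_jf_a\mid w=u]=\mathbb E[C_jf_a\cdot C_j(\mathbf 1_u-\lambda(u))]$.

*Optimality.* The first-order condition says that every feasible $f$ satisfies

$$\mathbb E[(w_a-v_{w,a})f(w)]\le\kappa_a-n_a\mathcal Q(f_a).$$

Taking $f=0$ gives

$$0\le n_a\mathcal Q(f_a)\le\kappa_a. \tag{17}$$

Next let $\beta_a$ be a median of $w_a-v_{w,a}$. Take $f$ to be the sign of $w_a-v_{w,a}-\beta_a$, choosing its value at zero to center it. Writing $\kappa=\sum_a\kappa_a$, we obtain

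$$\mathbb E\|w-v_w-\beta\|_1\le\kappa,\qquad \sum_j2^{-j}\mathbb E\|m_j\|_*^2=\sum_an_a\mathcal Q(f_a)\le\kappa. \tag{18}$$

*Gain.* Let $\bar P_j$ be the marginal law of $U_j$, and fix $\varepsilon>0$. For every $w$ and every value of $\gamma$, (8) gives

$$\langle\mathbb E[m_j\mid w],\gamma\rangle\le\varepsilon\,\mathrm{KL}(P_{j,w}\|\bar P_j)+\frac{\mathbb E[\|m_j\|_*^2\mid w]}{2\varepsilon}+\varepsilon\log\mathbb E_{\bar P_j}\exp\Big(\frac{\langle m_j,\gamma\rangle}\varepsilon-\frac{\|m_j\|_*^2}{2\varepsilon^2}\Big).$$

The last term does not depend on $w$, and its expectation over $\gamma$ is nonpositive by Jensen's inequality. Let $\psi_w$ be the sum over $j$ of the first two terms with weights $2^{-j}$. Summing over $|j|\le J$ and letting $J\to\infty$ gives

$$\mathbb E\max_w(\langle v_w+\beta,\gamma\rangle-\psi_w)\le0,\qquad \mathbb E\psi_w\le\varepsilon\Psi(\lambda)+\frac\kappa{2\varepsilon}.$$

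Lemma 7 and (18) imply $\Psi(\lambda)\le C(\kappa+\varepsilon\Psi(\lambda)+\kappa/(2\varepsilon))$. Choosing $\varepsilon=1/(2C)$ proves (15).

*Disclosure.* Generate $U_j$ independently of $(X,\sigma)$ given $w$. The chain rule gives

$$I(w;U_j)-I(w;U_j\mid X,\sigma)=I(U_j;X,\sigma).$$

Given $X=a$, the sign is fair. Given also $U_j$, its mean is $\eta_aC_jf_a$. A sign with mean $m$ has relative entropy at most $m^2$ from a fair sign, so

$$I(U_j;X,\sigma)\le\sum_a\nu_a\eta_a^2\,\mathbb E(C_jf_a)^2.$$

Sum with weights $2^{-j}$ and use (17). ∎

**Proof of Theorem 3.** Draw $w\sim\lambda_0$, and let $\lambda_t$ be its posterior given $H_t$. In round $t$, set $\theta_t(a)=f_a(w)$, using Lemma 8 for $\lambda_{t-1}$. Centering makes this system concealed. If $\kappa^{(t)}$ is that round's total conditional gain, the system's gain is $V=\frac1T\sum_t\mathbb E\kappa^{(t)}$.

By (16) with $\nu_a=n_a/T$ and $\eta_a=1$, every round satisfies

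$$\mathbb E\Psi(\lambda_{t-1})\ge\Gamma-\frac1T\sum_{s<t}\mathbb E\kappa^{(s)}\ge\Gamma-V.$$

Averaging (15) gives $V\ge c(\Gamma-V)$. Hence $V\gtrsim\Gamma\gtrsim\mathcal M(W,n)$. ∎

### A.6 Completing the proof of Theorem 1

Apply Theorem 3 and (9) to both games in Appendix A.1. This gives the lower bounds in (4). Moving the maximum inside the expectation can only increase regret.

For (5), work in either game and suppose radius $r$ is valid. Under the system of Theorem 3, put $Y=\max_w|\langle w,\bar\theta\rangle|$, so that $\mathbb EY\gtrsim\mathcal M$. The estimates have the same law as under the fair system. Validity under both systems gives $\mathbb P(Y>4r)\le2\delta$.

For $z\ge1$, we have $\mathcal B_z\lesssim z\mathcal M$. To see this, use $v_w-v_0$ in (3), and note that the width in (2) is at least $\|v_w-v_0\|_*/\sqrt{2\pi}$. Applying the preceding comparison to the estimator of Appendix A.3 gives $\mathbb P(Y>Cz\mathcal M)\le2e^{-z^2}$ for all $z\ge1$. Thus $\mathbb EY^2\lesssim\mathcal M^2$, and

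$$c\mathcal M\le\mathbb EY\le4r+C\mathcal M\sqrt\delta.$$

For a small universal $\delta_0$, this proves $r\gtrsim\mathcal M$.

Finally, take $z^2=\log(1/\delta)$. Convex duality gives

$$\mathcal B_z=\max\Big\{\langle w,\theta\rangle:w\in W,\ \|\theta\|_\infty\le1,\ \sum_an_a\theta_a^2\le z^2\Big\}.$$

For a maximizing pair, the constant system $\theta/2$ has improvement $\mathcal B_z/4$. Its record has relative entropy at most $z^2/4$ from the fair record. If $r<\mathcal B_z/8$, the estimates distinguish these systems with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality bounds their sum below by $\frac12e^{-\mathrm{KL}}\ge\frac12\delta^{1/4}$. This is a contradiction for $\delta\le1/10$. ∎

### A.7 Proof of Theorem 4

By Jensen's inequality, decreasing the variances of independent Gaussian coordinates, or deleting coordinates, cannot increase Gaussian width. Thus $\mathcal M$ is nonincreasing in $n$. Directly from (2), $\mathcal M(W,n/2)\le\sqrt2\,\mathcal M(W,n)$.

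#### A.7.1 Fixed plans

The lower bound in (a) follows from Theorem 1 and monotonicity. For the upper bound, take $n$ with total $N$ and clip it to the caps $n'_a=T\rho_ap_a$. Split the coordinates according to which allocation is smaller. This gives

$$\mathcal M(\mathcal W,\min(n,n'))\le\mathcal M(\mathcal W,n)+\mathcal M(\mathcal W,n').$$

Multiplying the retained vectors for $(\mathcal D,T\rho)$ coordinatewise by $p$ gives $\mathcal M(\mathcal W,n')\le\mathcal I(T)$. Apply Theorem 1 and take the infimum over $n$.

#### A.7.2 Adaptive auditing

The system that reveals every reward gives the term $\mathcal I(T)$, regardless of auditing. For the other term, fix an evaluator with kernels $\nu_t$. Let $\bar n$ be its expected allocation under the fair system with missingness $p$, and put $n_a=\bar n_a+N/K$. Then $\sum_an_a\le2N$, so the quantity $\Gamma$ for $(\mathcal W,n)$ satisfies $\Gamma\gtrsim\mathcal A(N)$.

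Let $V$ be the supremum of the gains of concealed systems against this evaluator. By (9), it suffices to prove $\Gamma\lesssim V\sqrt{\log(2+N)}$.

**Small sets carry little weight.** For $w\in\mathcal W$ and a set $S$ of coordinates, write $n(S)=\sum_{a\in S}n_a$. We claim

$$\sum_{a\in S}|w_a|\le8V(1+n(S)). \tag{19}$$

Draw a fair secret sign $s$, with target $w$ if $s=1$ and target zero otherwise. Put $m_t=\mathbb E[s\mid H_{t-1}]$ and $\alpha=(1+n(S))^{-1/2}$. The system

$$\theta_t(a)=\frac\alpha2(s-m_t)\operatorname{sign}(w_a)\mathbf 1\{a\in S\}$$

is concealed, so its expected allocation is $\bar n$. The chain rule gives $I(s;H_T)\le\alpha^2n(S)/4\le1/4$. Pinsker's inequality then gives $\mathbb Em_t^2\le1/2$. The expected gain in round $t$ is $\frac\alpha4\mathbb E(1-m_t^2)\sum_{a\in S}|w_a|$, which proves (19).

**Running several copies.** Put $L=\lceil8\log(2+2N)\rceil$ and $\eta=L^{-1/2}$. Maintain $L$ copies of the evaluator's sampling process, each restarting after $T$ rounds. Initialize them independently at a uniformly random round, with a history drawn under the fair system. This distribution is stationary when signs are fair.

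Draw $w\sim\lambda_0$ independently, and perform $LT$ steps. At each step, apply Lemma 8 to the posterior of $w$ given all records. Choose a copy uniformly at random, let $\nu$ be its current kernel, and advance it one round using

$$\theta(a)=\eta f_a(w)\mathbf 1\{\nu_a\le4n_a/T\}.$$

The conditional gain at step $i$ is $\eta g_i$, where $g_i=\sum_a\kappa_a\mathbf 1\{\nu_a\le4n_a/T\}$.

Every sign is fair given all earlier records. Conditional on the schedule, the copies therefore remain independent and stationary. In stationarity $\mathbb E\nu_a=\bar n_a/T$, so a copy has $\nu_a>4n_a/T$ with probability at most $1/4$.

Let $S_i$ contain the coordinates for which more than half the copies exceed this threshold before step $i$. Hoeffding's inequality gives $\mathbb En(S_i)\le2Ne^{-L/8}\le1$. Since $\kappa_a$ is at most the posterior mean of $|w_a|$, (19) implies $\mathbb E\sum_{a\in S_i}\kappa_a\le16V$. Every other coordinate is active in at least half the copies. Writing $\lambda_i$ for the posterior after step $i$, (15) gives

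$$\mathbb Eg_i\ge\frac c2\,\mathbb E\Psi(\lambda_{i-1})-8V. \tag{20}$$

**Bounding the total gain.** Condition on the schedule and initial round numbers. A copy advanced $k$ times meets at most $k/T+2$ runs of length $T$, so at most $3L$ runs are involved.

Each run is a game against one concealed system. That system includes $w$ and the randomness of all other runs in its private variable $Z$, and simulates those runs internally. It uses zero means in rounds before the experiment starts or after it ends. Its means are centered given all records, and hence given that run's own record. Each run therefore contributes expected total gain at most $TV$, giving

$$\eta\sum_{i=1}^{LT}\mathbb Eg_i\le3LTV.$$

By (16), step $i$ decreases the expected potential by at most $4\eta^2\mathbb Eg_i/T$. Hence $\mathbb E\Psi(\lambda_i)\ge\Gamma-12\eta LV$ throughout. Averaging (20) yields

$$\frac{3V}\eta\ge\frac c2(\Gamma-12\eta LV)-8V.$$

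Since $\eta=L^{-1/2}$, this proves $\Gamma\lesssim\sqrt L\,V$ and part (b).

#### A.7.3 The logarithm is necessary for regret

In part (c), any allocation of total $K^2$ has at least $K/2$ coordinates with $n_a\le2K$. Raise their allocations to $2K$, which cannot increase $\mathcal M$. Let $\lambda$ be uniform on the corresponding policies, and choose $j$ with $K\log K\le4^j<4K\log K$.

Distinct points in the support have $\varphi_j$-distance $\min(4K,4^j/K)\ge\log K$. Thus $\ell_j(w,\lambda)\ge\log(K/3)$ on the support. Lemma 6 and (14) give $\mathcal A(N)\gtrsim\sqrt{(\log K)/K}$.

For the adaptive evaluator, use Tsallis-INF. After any number $m$ of bandit rounds with rewards in $[0,1]$, its expected total regret against each fixed action is at most $4\sqrt{Km}+1$, including against adaptive adversaries (Zimmert & Seldin, 2021, Theorem 1).

Let $P_t$ be its current action distribution, and draw $\pi_t$ from $P_t$. Mark the round with probability $(NK/T)P_t(A_t)\le1$. On a marked round, audit the reward if it is missing, and pass it to the bandit algorithm.

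Each round is marked with probability $N/T$, independently of the past, and a marked action has law $P_t$. There are at most $N$ expected audits. Against a fixed action, expected total regret on marked rounds is $N$ times the expected average regret over all rounds. Conditioning on which rounds are marked and applying Jensen's inequality gives

$$\mathrm{Reg}\le\frac{4\sqrt{KN}+1}N=O(1/\sqrt K).\qquad∎$$
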